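\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}
\title{Telescoping Lateness: A Short Proof of the Cap-Sensitive Bandit Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon Bayesian bandits with independent arms, horizon $T$ and at most $T/X$ plays per arm. Guha showed that running the single-arm policies of an LP solution in order of reward per play has approximation factor $1+(2\pi X)^{-1/2}+O(X^{-1})$. The exact guarantee is the larger of two separately proved bounds, one equal to $1/2$ and one given by a Poisson law.

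We derive both from one short argument. The amount by which execution runs behind its plan is a martingale. Jensen's inequality then makes the lost reward telescope, leaving only the last $T/X$ planned steps to estimate. The proof is self-contained and recovers the exact constant. The same three lemmas give a sharper constant and allow several plays per step.
\end{abstract}

\section{Introduction}\label{sec:intro}
We give a short proof of the cap-sensitive execution theorem of \citet[Theorem~3.9]{G26} (G26 hereafter). In a finite-horizon Bayesian bandit, a learner divides $T$ plays among independent arms of unknown quality. The standard linear programming (LP) relaxation chooses one policy per arm and requires their plays to fit in $T$ steps only on average. Execution runs these policies in sequence and loses whatever falls after the deadline. The theorem says that if no arm can take more than $T/X$ plays, for an integer $X\ge1$, then execution keeps at least the fraction
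\begin{equation}\label{eq:c}
 c_X=\max\Bigl\{\frac12,\ 1-\Pr(Z_X=X)-\frac{\Pr(Z_X\ge X)}{2X}\Bigr\}
\end{equation}
of the planned reward. Throughout, $Z_s$ is a Poisson variable of mean $s$, and $x^+=\max\{x,0\}$.

This is the headline approximation theorem of G26, and it supplies the constant in that paper's protected-report guarantees across episodes. It is our only subject. We do not revisit the results of G26 on delays or on learning the prior.

\paragraph{The earlier proof.}
The only earlier proof we know is in Appendix~B.3 of G26. Without delays, it first bounds the reward lost by a policy that starts late, and then branches. The bound $1/2$ comes from the triangle argument of \citet[Lemma~3]{GM13} (GM13 hereafter). The Poisson bound starts by comparing a random Riemann sum with a convex potential of the total workload. Each workload is then compared with a Bernoulli variable in convex order, each Bernoulli variable with a Poisson variable, and these comparisons are carried through an independent sum. A second derivative in the Poisson parameter handles plans that do not fill the horizon. Chebyshev's inequality finally converts workload into reward.

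We keep the late-start bound and Chebyshev's inequality, and replace what lies between them. With time measured in caps, the fraction of reward lost at planned time $t$ is at most $u(t)-u(t-1)$ for a single function $u$. Integration leaves $\int_{X-1}^Xu$. For $X=1$ we have $u(t)=t$, which gives $1/2$. For general $X$, one explicit coupling bounds $u$ by a Poisson expectation. There is no separate triangle argument, no potential, no chain of convex orders and no differentiation. Plans that leave time unused need no separate estimate.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{One inequality for both bounds.}
Both terms of \eqref{eq:c} follow from the telescoping inequality of Lemma~\ref{lem:telescope}, which is the new step.
\item \emph{A sharper factor.}
The same lemmas give one formula that equals $1/2$ at $X=1$ and is never below the Poisson term of \eqref{eq:c}. For caps $T/2$, the approximation factor drops from $1.722$ to $1.578$. The formula extends to real $X$ and to $K$ plays per step (Theorem~\ref{thm:sharp}).
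\end{itemize}

Section~\ref{sec:model} states the model and the theorem, and Section~\ref{sec:proof} contains its entire proof. Section~\ref{sec:more} states the sharper factor and the matching lower bound, which are proved in Appendix~\ref{app:proofs}.

\subsection{Other related work}

\paragraph{Ordering by reward per play.}
\citet{FM11} analyze this order for irrevocable bandit policies. The factor $2$ and its tightness for arbitrary caps are in GM13; see also \citet{GMP10}. Lemma~\ref{lem:late} below is the truncation argument of GM13, in the capped form used by G26.

\paragraph{Poisson comparisons.}
The constant $1-\Pr(Z_X=X)$ is familiar from posted pricing with $X$ units \citep{CEGMM10,Yan11}. Convex domination of bounded independent sums by a Poisson law is classical; see \citet[Chapter~3]{SS07} for the convex order. By \citet{Strassen65}, such domination is equivalent to a martingale coupling. Lemma~\ref{lem:poisson} writes the coupling down, and we claim no novelty for its conclusion. \citet{LP11} and \citet{BJ20} prove other convex comparisons by explicit couplings.

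\section{Model and the episode LP}\label{sec:model}

\subsection{Model}
There are $n$ independent arms. Arm $i$ draws a hidden quality $\theta_i$ from a known prior. Given $\theta_i$, its rewards $Y_{i,1},Y_{i,2},\ldots\in[0,1]$ are i.i.d.\ with mean $\mu_i=\mu_i(\theta_i)$. In each of $T$ steps the learner plays at most one arm and sees the reward at once. Arm $i$ may be played at most $L_i$ times. Let $\OPT$ be the largest achievable expected reward.

A \emph{local policy} for arm $i$ decides whether to play or to stop, using that arm's past rewards and its own independent coins. When run alone it makes $N_i\le L_i$ plays and has expected reward $R_i$. We sample all qualities, rewards and coins in advance, so the $N_i$ are independent random variables defined regardless of the schedule. A \emph{plan} is one local policy per arm. Its value and workload are
\[
 J=\sum_iR_i,\qquad W=\sum_i\E N_i.
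\]
The relaxation $\LP$ is the supremum of $J$ subject to $W\le T$.

\subsection{Execution and the effect of caps}
Discard the policies with $\E N_i=0$, and number the rest $1,\ldots,n$ so that $R_i/\E N_i$ is nonincreasing. \emph{Execution} runs them in this order, each until it stops, and halts after step $T$. Let $\ALG$ be its expected reward.

\begin{theorem}[Cap-sensitive execution; G26, Theorem~3.9]\label{thm:main}
Let $X\ge1$ be an integer and let $L_i\le T/X$ for all $i$. Every plan with $W\le T$ satisfies $\ALG\ge c_XJ$. Moreover, $1/c_X=1+(2\pi X)^{-1/2}+O(X^{-1})$.
\end{theorem}

\section{From planned time to realized time}\label{sec:proof}

Measure time in units of $L=T/X$, so that the deadline is $X$. Put
\[
 \xi_i=N_i/L\in[0,1],\qquad \tau_i=\E\xi_i,\qquad
 S_i=\sum_{j<i}\xi_j,\qquad t_i=\E S_i.
\]
Policy $i$ is planned to start at $t_i$, and its turn actually comes at $S_i$. The plan ends at $t_{n+1}\le X$. For $t\ge0$, let $i(t)$ be the largest $i\le n+1$ with $t_i\le t$. The \emph{lateness} at planned time $t$ is
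\[
 D_t=S_{i(t)}-t_{i(t)}=\sum_{j<i(t)}(\xi_j-\tau_j),
\]
with $D_t=0$ for $t<0$. As $t$ grows, $D_t$ gains independent terms of mean zero, so it is a martingale. The three lemmas below do not need $X\ge1$ to be an integer.

\begin{lemma}[A late start]\label{lem:late}
Let $h(s)=(s-X+1)^+-(s-X)^+$. Then $J-\ALG\le\sum_iR_i\,\E h(S_i)$.
\end{lemma}
\begin{proof}
Let $M_i$ be the number of executed plays of arm $i$. Since $N_i\le L$,
\begin{equation}\label{eq:plays}
 M_i\ge\min\{N_i,\,L(X-S_i)^+\}\ge N_i\min\{1,(X-S_i)^+\}=N_i\bigl(1-h(S_i)\bigr).
\end{equation}
The events $N_i\ge j$ and $M_i\ge j$ are determined by the coins, the other arms and $Y_{i,1},\ldots,Y_{i,j-1}$. Given these and $\theta_i$, the reward $Y_{i,j}$ has mean $\mu_i$. Summing over $j$ shows that $R_i=\E[\mu_iN_i]$ and that execution earns $\E[\mu_iM_i]$ from arm $i$. Multiply \eqref{eq:plays} by $\mu_i$ and take expectations, noting that $S_i$ is independent of $(\mu_i,N_i)$.
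\end{proof}

The two terms of $h$ differ by a shift of one unit. The martingale property lets us charge that shift to one unit of planned time.

\begin{lemma}[Telescoping]\label{lem:telescope}
\[
 J-\ALG\le\frac JX\int_0^1\E\,(D_{X-1+r}+r)^+\,dr.
\]
\end{lemma}
\begin{proof}
Let $d(t)=R_{i(t)}/\tau_{i(t)}$, with $d(t)=0$ for $t\ge t_{n+1}$, and let $\ell(t)=\E h(S_{i(t)})$. On $[0,X]$, the function $d$ is nonincreasing with integral $J$. The function $\ell$ is nondecreasing because $h$ is. Hence
\begin{equation}\label{eq:average}
 J-\ALG\le\int_0^Xd(t)\ell(t)\,dt\le\frac JX\int_0^X\ell(t)\,dt.
\end{equation}
The first step is Lemma~\ref{lem:late}. The second is Chebyshev's inequality, obtained by integrating $(d(t)-d(t'))(\ell(t)-\ell(t'))\le0$ over $[0,X]^2$.

Put $u(t)=\E(t+D_t-X+1)^+$, which vanishes for $t\le0$. Use $S_{i(t)}\le t+D_t$, and then Jensen's inequality with $\E[D_t\mid D_{t-1}]=D_{t-1}$:
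\[
 \ell(t)\le u(t)-\E(t+D_t-X)^+\le u(t)-\E(t+D_{t-1}-X)^+=u(t)-u(t-1).
\]
Therefore $\int_0^X\ell\le\int_{X-1}^Xu$. Substitute $t=X-1+r$.
\end{proof}

\begin{lemma}[Poisson coupling]\label{lem:poisson}
Let $\xi_1,\ldots,\xi_k\in[0,1]$ be independent with means $\tau_j>0$, let $D=\sum_j(\xi_j-\tau_j)$, and let $s\ge\sum_j\tau_j$. Then $\E(D+r)^+\le\E(Z_s-s+r)^+$ for every real $r$.
\end{lemma}
\begin{proof}
Given $\xi=(\xi_j)_j$, draw independent counts $Q_j$ with
\[
 \Pr(Q_j=q\mid\xi)=\frac{\xi_j}{\tau_j}\Pr(Z_{\tau_j}=q)\qquad(q\ge1),
\]
and the remaining mass at $0$. This is possible because $\Pr(Z_{\tau_j}\ge1)\le\tau_j$. Then $\E[Q_j\mid\xi]=\xi_j$, while unconditionally the $Q_j$ are independent Poisson variables with means $\tau_j$. Let $Z$ be their sum plus an independent Poisson variable of mean $s-\sum_j\tau_j$. Thus $Z$ is Poisson of mean $s$ and $\E[Z-s\mid\xi]=D$. Apply Jensen's inequality.
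\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\le X$, Lemma~\ref{lem:poisson} applies to $D_t$ with $s=X$. Since $Z_X-X$ is an integer, Lemma~\ref{lem:telescope} gives
\[
 J-\ALG\le\frac JX\int_0^1\E(Z_X-X+r)^+\,dr
 =\frac JX\Bigl(\E(Z_X-X)^++\tfrac12\Pr(Z_X\ge X)\Bigr).
\]
Summing $(q-X)\Pr(Z_X=q)=X\Pr(Z_X=q-1)-X\Pr(Z_X=q)$ over $q>X$ yields
\begin{equation}\label{eq:excess}
 \E(Z_X-X)^+=X\Pr(Z_X=X).
\end{equation}
This proves the second bound in \eqref{eq:c}.

The caps are also at most $T$, so we may take $X=1$ in Lemma~\ref{lem:telescope}. Then $D_r+r\ge S_{i(r)}\ge0$ has mean $r$, and the integral is $1/2$. This proves the first bound.

Finally, Stirling's formula gives $\Pr(Z_X=X)=(2\pi X)^{-1/2}+O(X^{-3/2})$. Hence $c_X=1-(2\pi X)^{-1/2}+O(X^{-1})$, and the expansion of $1/c_X$ follows.
\end{proof}

\section{Sharper factors and the lower bound}\label{sec:more}

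\paragraph{A sharper factor.}
The proof used Lemma~\ref{lem:poisson} with $s=X$, although $s=t$ is allowed. We state the resulting bound for a learner that may play up to $K$ distinct arms per step. At each step, execution then plays the first $K$ policies that have not stopped, or all of them if fewer remain.

\begin{theorem}[Execution with $K\ge1$ plays per step, proved in Appendix~\ref{app:sharp}]\label{thm:sharp}
Let $X\ge1$ be real, let $L_i\le T/X$ for all $i$, and let $W\le KT$. Then $\ALG\ge\max\{1-W/(2KT),\,\hat c_{X,K}\}\,J$, where
\begin{equation}\label{eq:sharp}
\begin{aligned}
 \hat c_{X,K}&=1-\frac1X\int_{X-1}^X\E\Bigl(\frac{Z_{Kt}}K-X+1\Bigr)^+dt\\
 &\ge1-\frac1X\int_0^1\E\Bigl(\frac{Z_{KX}}K-X+r\Bigr)^+dr.
\end{aligned}
\end{equation}
\end{theorem}

The second line of \eqref{eq:sharp} is the constant $\rho_{P,K}(X)$ of G26, whose potential is $H_X(x)=\int_0^1(x-X+r)^+dr$. Theorem~\ref{thm:sharp} therefore contains Theorem~3.13 of G26 and its undelayed bound for noninteger $X$. For example, $\hat c_{1,K}=1/2$ for every $K$, and $\E(Z_t-1)^+=t-1+e^{-t}$ gives $\hat c_{2,1}=3/4-(e^{-1}-e^{-2})/2$. Table~\ref{tab:factors} lists further values. We do not claim that they are optimal for $X>1$.

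\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
Largest cap & $T$ & $T/2$ & $T/4$ & $T/8$ & $T/16$\\
\midrule
G26, $1/c_X$ & $2$ & $1.722$ & $1.363$ & $1.211$ & $1.132$\\
Theorem~\ref{thm:sharp}, $1/\hat c_{X,1}$ & $2$ & $1.578$ & $1.331$ & $1.202$ & $1.129$\\
\bottomrule
\end{tabular}
\caption{LP-relative approximation factors with one play per step, rounded up.}
\label{tab:factors}
\end{table}

\paragraph{The matching lower bound.}
G26 also shows that no policy can improve the term $(2\pi X)^{-1/2}$ against this relaxation. For completeness we include its construction, with slightly different parameters.

\begin{proposition}[G26, Proposition~3.11; proved in Appendix~\ref{app:gap}]\label{prop:gap}
Fix an integer $X\ge1$ and let $T\to\infty$ along multiples of $X$. Some instances with all caps equal to $T/X$ satisfy $\OPT/\LP\le1-\Pr(Z_X=X)+o(1)$.
\end{proposition}

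\appendix
\section{Remaining proofs}\label{app:proofs}

\subsection{The sharper factor}\label{app:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Assume $W>0$, since otherwise $J=0$. Use the notation of Section~\ref{sec:proof} with $\xi_i=N_i/(KL)$, so that again $t_{n+1}\le X$. An unfinished policy $i$ misses a step only when $K$ earlier policies play. This happens at most $\sum_{j<i}N_j/K=LS_i$ times. Hence \eqref{eq:plays} still holds, and so do Lemmas~\ref{lem:late} and~\ref{lem:telescope}.

Put $t=X-1+r$. Apply Lemma~\ref{lem:poisson} to the variables $K\xi_j\in[0,1]$ for $j<i(t)$, with $s=Kt$ and shift $Kr$. Dividing by $K$ gives the first inequality in
\[
 \E(D_t+r)^+\le\E\Bigl(\frac{Z_{Kt}}K-t+r\Bigr)^+\le\E\Bigl(\frac{Z_{KX}}K-X+r\Bigr)^+.
\]
The second is Jensen's inequality, because $Z_{KX}-KX$ is distributed as $Z_{Kt}-Kt$ plus an independent variable of mean zero. Integrating over $r$ proves $\ALG\ge\hat c_{X,K}J$ and \eqref{eq:sharp}.

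For the remaining bound take $X=1$, so that the plan ends at $w=W/(KT)$. Now $h(s)\le s$ for $s\ge0$, whence $\ell(t)\le t$. Using $[0,w]$ in place of $[0,X]$ in \eqref{eq:average} gives $J-\ALG\le(J/w)\int_0^wt\,dt=Jw/2$.
\end{proof}

\subsection{The lower bound}\label{app:gap}
\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $L=T/X$, $n=\lfloor\sqrt T\rfloor\ge X$ and $p=(T-n)/(nL)$. Each of $n$ arms is good with probability $p$. A good arm always pays $1$, and any other arm always pays $0$. Consider the plan that tries every arm once and plays each good arm up to its cap. Its workload is $n+np(L-1)\le T$, so $\LP\ge npL=T-n$.

If $B$ arms are good, no policy earns more than $L\min\{B,X\}$. Since $n\to\infty$ and $np\to X$, the binomial count $B$ converges in law to $Z_X$. By \eqref{eq:excess},
\[
 \frac{\OPT}{\LP}\le\frac{L\,\E\min\{B,X\}}{T-n}\longrightarrow
 \frac{\E\min\{Z_X,X\}}X=1-\Pr(Z_X=X).\qedhere
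\]
\end{proof}

\subsubsection*{AI Use Statement}
This note, including its proofs, was written by an AI system.

\end{document}
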